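\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ins}{\operatorname{in}}
\newcommand{\opp}{\operatorname{op}}
\newcommand{\smin}{\sigma_{\rm min}}
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\thm}[2]{\par\medskip\noindent{\bf Theorem #1.} {\it #2}\par\medskip}

\begin{document}

\title{The limit of crowd-anticrowd cancellation in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Crowd-anticrowd theory expresses the volatility of the Minority Game through
the imbalances between anticorrelated strategies. We find the smallest value
that this expression can take when $N$ agents each hold $s$ random strategies
from the reduced strategy space, for fixed $s\ge2$, large memory $m$ and any
ratio $N/2^m$. It is given by a maximum matching of the agents, which we
evaluate asymptotically. Perfect cancellation becomes possible at a sharp
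threshold $N\sim(2\ln2/s^2)\,m2^m$. The minimum bounds the crowd-anticrowd
expression under every learning rule, and a simple selfish rule attains it.
\end{abstract}

\maketitle

When many agents compete for a scarce resource, part of it is wasted through
fluctuations in demand. The waste has two possible sources. The agents may
choose badly among the strategies they have, or those strategies may admit no
good collective choice. Better learning can remove the first kind of waste but
not the second. To tell them apart one must know the best that a given
population could do, which is a ground-state problem with quenched disorder.

The Minority Game (MG) of Challet and Zhang \cite{cz1,cz2,savit} is the
standard setting for this question. Hart, Jefferies, Johnson and Hui
\cite{hart} explained its volatility $\sigma$ by the incomplete cancellation
between crowds and anticrowds. They attributed the game's failure to balance
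the two to frustration in the initial allocation of strategies, but did not
calculate how much volatility this frustration forces. Challet and Zhang
\cite{cz2} had estimated such a lower bound for $s=2$ and $N\ll2^m$, by
counting anticorrelated pairs under the assumption that no strategy is drawn
twice. In the full strategy space, the minimum of $\sigma$ has been studied by
the replica method \cite{mcz}. De Martino and Marsili \cite{dm} found
exponentially many local minima and broken replica symmetry, and gave a
one-step approximation. We know of no exact result for the reduced space, in
which crowd-anticrowd theory is formulated.

Here we solve the problem in the reduced space, for fixed $s\ge2$ and
$m\to\infty$. We show that in an optimal state every crowd is within one agent
of its anticrowd (Theorem 1). We obtain the minimum volatility when $N$ is
proportional to $2^m$ (Theorem 2); the estimate of Ref.~\cite{cz2} is the
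first-order expansion of our formula. We then follow the minimum through the
crowded regime to the threshold where frustration disappears (Theorem 3).
Finally we show that selfish agents who allow for their own market impact
reach the minimum (Theorem 4), so the bound cannot be raised.

Let $P=2^m$ be the number of histories. The reduced space contains $Q=2P$
strategies, in $P$ anticorrelated pairs ${\cal G}=(R,\bar R)$. Strategies in
different pairs are uncorrelated, so we may identify the strategies with the
signed unit vectors of $\mathbb Z^P$, with $\bar R=-R$. Each of $N$ agents
\emph{holds} $s$ strategies, drawn independently and uniformly. We write
\[
c=\frac{sN}{2^{m+1}}
\]
for the mean number of copies of a strategy. A \emph{selection} specifies the
strategy $R_i$ that each agent $i$ \emph{uses}. Throughout, $s\ge2$ is fixed,
constants may depend on $s$, and `whp' means with probability tending to one
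as $m\to\infty$. Unless stated otherwise $N$ may be odd or even.

Put $d=\sum_iR_i$. If $n_R$ agents use $R$, then
$d_R\equiv\langle d,R\rangle=n_R-n_{\bar R}$. The crowd-anticrowd expression
for the volatility \cite{hart} is
\begin{equation}\label{vol}
\sigma^2=\frac14\sum_{\cal G}|n_R-n_{\bar R}|^2=\frac14|d|^2 .
\end{equation}
Let $\smin$ be its minimum over all selections. By orthogonality,
Eq.~(\ref{vol}) is the mean-square deviation of the attendance from $N/2$,
averaged over the $P$ histories. Hence $\smin^2$ bounds that deviation under
any learning rule, provided histories are drawn uniformly at random
\cite{cavagna} after the strategies are selected. With real histories
Eq.~(\ref{vol}) is an approximation, tested numerically in Ref.~\cite{hart},
and our results concern the expression itself. For odd $N$ we have
$\sigma\ge1/2$, and we call equality \emph{perfect cancellation}.

Join two agents if one holds the anticorrelated partner of a strategy held by
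the other. Call the resulting graph $\Gamma$, and let $D$ be the number of
agents left unmatched by a maximum matching of $\Gamma$. Given a selection,
pairing users of $R$ with users of $\bar R$ leaves
$|d|_1=\sum_{\cal G}|n_R-n_{\bar R}|$ agents unmatched. Conversely, the two
agents of a matched pair can cancel each other. Therefore
\begin{equation}\label{l1}
4\smin^2\ \ge\ \min|d|_1=D .
\end{equation}
The inequality is strict if the unmatched agents are forced to form crowds.
Our first result is that this almost never happens.

\thm{1}{Let the agents be added one at a time. With probability $1-O(1/P)$,
for all $N$ simultaneously, $4\smin^2=D$ and every optimal selection has
$|n_R-n_{\bar R}|\le1$ for all $R$. In particular $\smin^2\le P/4$.}

For a set $X$ of strategies, let $\ins(X)$ count the agents whose strategies
all lie in $X$, and let $\opp(X)$ count those holding a member of $\bar X$.
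Call $X$ \emph{consistent} if $X\cap\bar X=\emptyset$, and \emph{overloaded}
if it is consistent and $\ins(X)-\opp(X)>|X|$. We first show that the
conclusion holds whenever no set is overloaded, using the path-reversal
argument familiar from graph orientation \cite{hakimi}.

Take a selection that minimizes $|d|_1$ and, subject to this, $|d|^2$. Suppose
that $d_R\ge2$. For each agent $i$ and each strategy $T\ne R_i$ that it holds,
draw arcs $R_i\to T$ and $\bar T\to\bar R_i$. For either arc, switching $i$ to
$T$ changes $d$ by the head minus the tail. Suppose a directed path leads from
$R$ to some $R'$ with $d_{R'}\le0$, and take a shortest such path. Its tails
are distinct, its heads are distinct, and $d\ge1$ at every tail. If two of its
arcs came from one agent $i$, then one would have tail $R_i$ and the other
would be $\bar T\to\bar R_i$ with $\bar T\ne R_i$. Switching $i$ to $T$ would
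then lower $|d|_1$ by two, which is impossible. So the arcs come from
different agents, and we can make all their switches. This replaces $d$ by
$d-R+R'$, which lowers $|d|^2$ without raising $|d|_1$, a contradiction.

Thus $d\ge1$ on the set $X$ of strategies reachable from $R$, including $R$
itself, and $X$ is consistent. No arc leaves $X$. Hence an agent using a
member of $X$ holds only members of $X$, and an agent holding a member of
$\bar X$ uses a member of $\bar X$. It follows that
$\ins(X)-\opp(X)=\sum_{T\in X}d_T>|X|$, so $X$ is overloaded. If no set is
overloaded, our selection therefore has $|d|^2=|d|_1=D$. By Eq.~(\ref{l1}) it
is optimal, and every optimal selection has $|d|^2=|d|_1$, which forces
$|d_R|\le1$.

It remains to bound the probability that some set ever becomes overloaded. Fix
a consistent $X$ of size $j$ and put $x=j/Q\le1/2$. As agents are added,
$\ins(X)-\opp(X)$ is a random walk which steps up with probability $x^s$ and
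down with probability $1-(1-x)^s$. For $s\ge3$ the ratio of these is at most
$4x^2/7$, so the walk ever reaches $j+1$ with probability at most
$(4x^2/7)^{j+1}$. There are at most $(e/x)^j$ sets of size $j$. The total is
at most $\sum_j(2e/7)^j(j/Q)^2=O(P^{-2})$.

For $s=2$ more care is needed. Consider the first time at which an overloaded
set exists, and take a minimal one $X$. Then $\ins(X)=j+1+k$, where
$k=\opp(X)$. Each member of $X$ is held by at least two of the agents counted
by $\ins(X)$, since otherwise deleting it would leave an overloaded set.

Now fix $X$ again. A nonzero step of its walk is upward with probability
$\theta=x/2\le1/4$, and the two strategies of an agent who causes an upward
step are independent and uniform on $X$. The probability that $jz$ uniform
draws cover $X$ twice over is at most $2\psi(z)^j$, where
$\psi(z)=1-(1+z)e^{-z}$. Indeed $\psi(z)^j$ is this probability for a Poisson
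number of draws with mean $jz$, and that number is at least $jz$ with
probability at least $1/2$. The derivative $(\ln\psi)'=z/(e^z-1-z)$ is
decreasing, so $\ln\psi$ lies below its tangent at $z=7/2$, where
$\psi=0.8641\ldots$ and $(\ln\psi)'=0.1223\ldots$. This gives
$\psi(z)\le0.72\,(1.3)^{(z-2)/2}$ for $z\ge2$. Taking $jz=2(j+1+k)$, the
probability that $X$ plays the above role is at most
\[
2.6\,(0.72)^j\,\theta^{j+1}\sum_{k\ge0}\binom{j+1+2k}{k}v^k
=\frac{2.6\,(0.72)^j}{\sqrt{1-4v}}\Big(\frac{\theta}{1-\tau}\Big)^{j+1},
\]
where $v=1.3\,\theta(1-\theta)<0.244$ and $\tau<1/2$ solves $\tau(1-\tau)=v$.
Since $v\le2\theta(1-2\theta)$, we have $\tau\le2\theta$. With
$u=j/P=4\theta$, the number of consistent sets of size $j$ is
\[
2^j\binom Pj\le\Big[\frac2u(1-u)^{-(1-u)/u}\Big]^j
\le\Big[\frac{e(1-2\theta)}{2\theta}\Big]^j ,
\]
because
$-\frac{1-u}{u}\ln(1-u)=1-\sum_{l\ge1}\frac{u^l}{l(l+1)}\le1+\ln(1-u/2)$.
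The total is $O\big(\sum_j(0.36e)^jj/P\big)$, which is $O(1/P)$ since
$0.36e<0.98$. This proves Theorem 1.\done

We next evaluate $D$ for $N$ proportional to $2^m$, the regime containing the
volatility minimum of the MG. Let $\Pi(a)$ and $\Pi'(b)$ be independent
Poisson variables with means $a$ and $b$, and define
\begin{equation}\label{f}
f_s(c)=\max_{0\le p,q\le1}\Big\{\frac sc\,
\E\max\big[\Pi(cp^{s-1}),\Pi'(cq^{s-1})\big]-(s-1)(p^s+q^s)-1\Big\}.
\end{equation}

\thm{2}{If $m\to\infty$ and $sN/2^{m+1}\to c\in(0,\infty)$, then
$4\smin^2/N\to f_s(c)$ in probability.}

This is an analogue of the Karp-Sipser formula for sparse random graphs
\cite{ks}. The extension of that formula in Ref.~\cite{bls} requires a locally
tree-like graph, whereas $\Gamma$ is built from complete bipartite blocks. We
use only the following locality theorem (Theorem 1 of Ref.~\cite{bls}, after
Ref.~\cite{el}): if a sequence of finite graphs has a local weak limit, then
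the size of a maximum matching divided by the number of vertices converges to
a number $\nu$ which depends only on that limit.

Locality lets us replace $\Gamma$ by a bipartite graph. Take $Q$ sites and two
independent populations, `positive' and `negative', each of Poisson size with
mean $cQ/s$. Each agent holds $s$ uniform sites. Join agents of opposite sign
who share a site, and call this graph $\Gamma'$. Explore either graph to a
fixed depth from a random agent. In the limit, each pair ${\cal G}$ or site
that we meet brings two independent Poisson$(c)$ groups of new agents, one on
the side from which we arrived and one on the opposite side. The two sides are
completely joined, and each new agent brings $s-1$ new pairs or sites.
Explorations from two random agents are asymptotically independent. So
$\Gamma$ and $\Gamma'$ converge in probability to the same local limit, and we
may apply the locality theorem along almost surely convergent subsequences.

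It gives $D/N\to1-2\nu$. By K\H{o}nig's theorem it also gives $F/N\to2-2\nu$,
where $F$ is the largest size of an independent set of $\Gamma'$. Explicitly,
$F=\max_Xg(X)$ over sets $X$ of sites, where $g(X)$ counts the positive agents
with all sites in $X$ and the negative agents with no site in $X$. As $F/N$ is
uniformly integrable, it suffices to prove that
\begin{equation}\label{goal}
\E F/Q\to(c/s)[1+f_s(c)] .
\end{equation}

We interpolate between this problem and one with independent sites. The method
follows adaptive interpolation \cite{bm}, and the idea of obtaining
concentration at an extremal point is borrowed from Ref.~\cite{mourrat}. Let
the two populations have mean size $tcQ/s$, and add Poisson numbers of
positive and negative one-site agents with means $aQ$ and $bQ$. Define $g$ and
$F$ as before, and let $\phi(t,a,b)=\E F/Q$. Then
$\phi(0,a,b)=\E\max[\Pi(a),\Pi'(b)]$.

The function $g$ satisfies $g(X\cup Y)+g(X\cap Y)\ge g(X)+g(Y)$. It therefore
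has a largest maximizer $X_+$ and a smallest maximizer $X_-$. Put
$\hat p=|X_+|/Q$ and $\hat q=1-|X_-|/Q$. Since $g$ is integer-valued, a new
positive agent raises $F$ by one if its sites lie in $X_+$, and otherwise
leaves $F$ unchanged. The same holds for a negative agent and the complement
of $X_-$. Hence
\begin{equation}\label{der}
\partial_a\phi=\E\hat p,\qquad\partial_b\phi=\E\hat q,\qquad
\partial_t\phi=\frac cs\,\E(\hat p^s+\hat q^s).
\end{equation}
Moreover $g(X\cup X_+)\ge g(X)$ for every $X$, so adding a positive agent
cannot shrink $X_+$.

Let $M(t)$ be the maximum over $p,q\in[0,1]$ of
\[
\Psi(t,p,q)=\phi\big(t,(1-t)cp^{s-1},(1-t)cq^{s-1}\big)
-(1-t)\,c\,\frac{s-1}{s}\,(p^s+q^s).
\]
The two sides of Eq.~(\ref{goal}) are $M(1)$ and $M(0)$. By Eq.~(\ref{der}),
$\partial_t\Psi$ is $c/s$ times the expectation of
$\hat p^s-sp^{s-1}\hat p+(s-1)p^s$, plus the same term in $\hat q$ and $q$.
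This polynomial lies between $0$ and $s|\hat p-p|$. So $M$ is Lipschitz, and
wherever it is differentiable,
\begin{equation}\label{Mprime}
0\le M'(t)=\partial_t\Psi(t,p,q)\le c\,\E\big(|\hat p-p|+|\hat q-q|\big),
\end{equation}
where $(p,q)$ is any maximizer at time $t$.

Fix $\epsilon>0$ and $t\le1-\epsilon$, and let $a,b$ be the intensities at
such a maximizer. We have $\E\hat p\ge p$. This is trivial if $p=0$, and
otherwise follows from
$0\le\partial_p\Psi=(1-t)c(s-1)p^{s-2}(\E\hat p-p)$. We claim also that
\begin{equation}\label{tail}
\E(\hat p-p-\epsilon)_+=O(\epsilon^{-s}Q^{-1/2}),
\end{equation}
with a constant depending only on $c$ and $s$. We may assume $p+\epsilon\le1$.
Put $\delta=(1-t)c[(p+\epsilon)^{s-1}-p^{s-1}]\ge c\epsilon^s$. Comparing
$\Psi$ at $p$ and at $p+\epsilon$ gives
\[
\phi(t,a+\delta,b)-\phi(t,a,b)
\le(1-t)c(s-1)\int_p^{p+\epsilon}r^{s-1}dr\le(p+\epsilon)\delta .
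\]
Let $F'$ be the value of $F$ after adding a further Poisson$(\delta Q)$ number
of positive one-site agents, and let $\E'$ average over these agents only.
Each of them raises $F$ with conditional probability at least $\hat p$, so
$\E'F'-F\ge\delta Q\hat p$. Consequently
\[
\delta Q(\hat p-p-\epsilon)\le(\E'F'-\E F')-(F-\E F).
\]
One agent changes $F$ by at most one, so the Poisson Poincar\'e inequality
bounds the variances of $F$ and $F'$ by the mean number of agents, which is at
most $2cQ$. This proves Eq.~(\ref{tail}).

Together, the two bounds give
$\E|\hat p-p|\le2\E(\hat p-p)_+\le2\epsilon+O(\epsilon^{-s}Q^{-1/2})$. By
symmetry the same holds for $\hat q$. Integrating Eq.~(\ref{Mprime}) yields
$M(1)-M(0)=O(\epsilon+\epsilon^{-s}Q^{-1/2})$. Letting $Q\to\infty$ and then
$\epsilon\to0$ proves Eq.~(\ref{goal}), and with Theorem 1 this proves
Theorem 2.\done

A fraction $e^{-sc}$ of the agents are isolated in $\Gamma$, so
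$f_s(c)\ge e^{-sc}$. Frustration therefore forces $\sigma^2$ to be of order at
least $N$ at every fixed $c$. We now turn to the crowded regime $N\gg2^m$,
where isolated agents turn out to be the dominant obstruction. Let $J$ be
their number, and put
\begin{equation}
\lambda=Ne^{-sc}=N\exp\big(-s^2N/2^{m+1}\big).
\end{equation}

\thm{3}{Let $m\to\infty$ and $c\to\infty$, at any relative rate. If
$\lambda\to\infty$, then $4\smin^2/\lambda\to1$ in probability. If
$\lambda\to\lambda_0\in[0,\infty)$, then $J$ is asymptotically Poisson with
mean $\lambda_0$, and whp $4\smin^2$ is whichever of $J$ and $J+1$ has the
parity of $N$. In the latter case, for odd $N$,
\begin{equation}\label{window}
\Pr(\smin=1/2)\to(1+\lambda_0)e^{-\lambda_0}.
\end{equation}}

If $N=(2P/s^2)(\ln P+\ln\ln P+\xi+o(1))$, then $\lambda_0=(2/s^2)e^{-\xi}$.
Perfect cancellation thus sets in sharply at
\begin{equation}\label{Nc}
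N_c\sim\frac{2P\ln P}{s^2}=\frac{2\ln2}{s^2}\,m2^m .
\end{equation}
Isolated vertices also govern perfect matchings in Erd\H{o}s-R\'enyi graphs
\cite{er} and in ordinary random intersection graphs \cite{bl,zyg}. In the
latter the holders of one attribute form a clique, whereas here sharing a
strategy creates no edge, so a separate argument is needed.

Write $y=|Y|/Q$ for the density of a nonempty set $Y$ of strategies, and let
$y_0=e^{-c/(4s)}$. Whp the following statements hold for all $Y$.

(a) $\ins(Y)=Ny^s+o(N)$ and $\opp(Y)=N[1-(1-y)^s]+o(N)$, uniformly in $Y$.
This follows from Hoeffding's inequality, since there are $2^Q$ sets and
$N/Q\to\infty$.

(b) If $y_0\le y\le1/50$, then $\opp(Y)\ge2\ins(Y)$. One agent's contribution
$\zeta$ to $\opp(Y)-2\ins(Y)$ satisfies
$\E e^{-\zeta}\le1-(1-e^{-1})y+(e^2-1)y^2\le1-y/2$. A set of size $j$ therefore
fails with probability at most $e^{-cj/(2s)}$. There are at most $(e/y_0)^j$
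such sets, and $\sum_{j\ge1}(ey_0)^j\to0$.

(c) If $y\le y_0$, then $\ins(Y)<2|Y|$. The failure probability is at most
$\sum_{j\le y_0Q}\binom Qj\binom N{2j}(j/Q)^{2sj}
\le\sum_{j\ge1}(2c^2y_0)^j\to0$.

(d) If $|Y|\le s$ and $\ins(Y)\ge2$, then $\opp(Y)\ge4s$. The expected number
of choices of such a $Y$, together with two agents inside it, is
$O(Q^sN^2Q^{-2s})=O(c^2)$. Each other agent contributes to $\opp(Y)$ with
probability at least $1/Q$. By Chernoff's bound, fewer than $4s$ do so with
probability at most $y_0$ when $c$ is large.

Assume (a)--(d), and write $S(U)$ for the set of strategies held by a set $U$
of agents. By the Tutte-Berge formula \cite{lp}, there is a set $B$ of agents
such that $\Gamma-B$ has $|B|+D$ components of odd size. So it has
$k\ge|B|+D$ components in all. We first show that one of them is very large.

At most $P$ components $K$ have $S(K)$ inconsistent, since if $K$ holds both
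$R$ and $\bar R$ then no other component holds either. The remaining
components are single agents. Their strategies form a consistent set $X$, and
every holder of a member of $\bar X$ lies in $B$. Hence
$\opp(X)\le|B|\le k\le\ins(X)+P$. The density $x$ of $X$ is at most $1/2$, and
(a) gives $x-x^2=o(1)$. So $x=o(1)$ and $|B|=o(N)$.

Divide the components into two groups, whose strategy sets have densities $y$
and $y'$. No edge joins the groups, so $y+y'\le1$. By (a),
$1-o(1)\le y^s+y'^s\le y^2+(1-y)^2$. Thus there is $\eta=o(1)$ such that every
union of components has strategy density at most $\eta$ or at least $1-\eta$.
The union of all the components is of the second kind. If each component were
of the first kind, adding them one at a time would produce a density in
$(\eta,2\eta]$, which is impossible. So one component is of the second kind,
and the union $U$ of all the others has strategy density at most $\eta$.

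Let $W(U)$ consist of $U$ and its neighbours. Since
$W(U)\setminus U\subset B$,
\[
D\le k-|B|\le1+2|U|-|W(U)|.
\]
Split $U$ into the classes generated by the relation of being within distance
two in $\Gamma$. The sets $W(U')$ of the different classes $U'$ are disjoint
and connected, so $2|U|-|W(U)|$ is the sum of the terms $2|U'|-|W(U')|$. A
class of one agent contributes $1$ if that agent is isolated, and at most $0$
otherwise. Suppose a larger class contributes a positive amount. Put
$Y=S(U')$, $j=|Y|$ and $w=|W(U')|$. The contribution is at most $w$. Every
holder of a member of $\bar Y$ lies in $W(U')$, so
\[
\opp(Y)\le w<2|U'|\le2\ins(Y).
\]
Now (b) gives $j<y_0Q$, then (c) gives $w<4j$, and then (d) gives $j\ge s+1$.

Let $Z$ be the sum of $w=|W|$ over all pairs of agent sets $U'\subset W$ such
that $W$ is connected, $j=|S(U')|$ satisfies $s+1\le j<y_0Q$ and $w<4j$, and
no agent outside $W$ holds the partner of a member of $S(U')$. We have shown
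that whp
\begin{equation}\label{sandwich}
J\le D\le J+1+Z .
\end{equation}
A given tree on $w$ agents lies in $\Gamma$ with probability at most
$(s^2/Q)^{w-1}$, as one sees by revealing each agent after its parent. Hence,
for large $c$,
\begin{align*}
\E Z&\le\sum_{s+1\le j<y_0Q}\ \sum_{w<4j}w\binom Nw2^ww^{w-2}
\Big(\frac{s^2}Q\Big)^{w-1}\Big(1-\frac jQ\Big)^{s(N-w)}\\
&\le N\sum_{j\ge s+1}4j\,\big[(2esc)^4e^{1-c}\big]^j=o(\lambda),
\end{align*}
where we used $sw/Q\le4sy_0\le1$.

Finally we count isolated agents. For fixed $r$, the probability that $r$
given agents hold exactly $rs-l$ distinct strategies is $O(Q^{-l})$. No other
agent is then adjacent to them with probability $[1-(rs-l)/Q]^{s(N-r)}$. If
$\lambda$ is bounded away from zero, then $c=O(\ln Q)$ and
$e^c=O(N^{1/s})=o(Q)$. The terms with $l\ge1$ are then smaller than $e^{-rsc}$
by a factor $O(e^c/Q)$. Also, whp the $rs$ strategies lie in different pairs.
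So the $r$th factorial moment of $J$ is $(1+o(1))\lambda^r$. This gives the
Poisson limit when $0<\lambda_0<\infty$, and gives $J/\lambda\to1$ when
$\lambda\to\infty$. If $\lambda\to0$, the case $r=1$ gives
$\E J=O(\sum_{l<s}NQ^{-l}e^{-(s-l)c})=O(\lambda+ce^{-c})\to0$. Theorem 3 now
follows from Eq.~(\ref{sandwich}), Theorem 1 and the fact that $D$ has the
parity of $N$.\done

The estimates of $\sigma^2$ for the crowded regime in Ref.~\cite{hart} are of
order $N^2/2^m$. By Theorem 3 the allocation forces only $o(N)$ of this, and
beyond $N_c$ it forces nothing except parity. The excess must be put down to
the way the agents choose.

In the opposite regime $N\ll2^m$, the minimum can be read off directly from
$\Gamma$. The limiting degree distribution is Poisson with mean $sc$, so per
agent there are $sc/2$ edges and $(sc)^2/2$ pairs of adjacent edges. Deleting
one edge from each such pair leaves a matching. Hence
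\begin{equation}\label{dilute}
1-sc\le f_s(c)\le1-sc+(sc)^2 .
\end{equation}
Likewise $4\smin^2/N\to1$ if $c\to0$. For $s=2$ the first-order term is the
estimate of Ref.~\cite{cz2}. The refined high-$m$ formula of Ref.~\cite{hart}
is $4\sigma^2/N\approx1-c$. According to that formula, the MG achieves a
fraction $1/s$ of the available cancellation.

Theorem 2 also limits how far such formulae can be continued. For $s=2$, the
refined formula vanishes at $c\approx1$, and Eq.~(7) of Ref.~\cite{hart}
vanishes at $c=2$. In terms of modified Bessel functions,
$\E\max[\Pi(a),\Pi'(a)]=a+ae^{-2a}[I_0(2a)+I_1(2a)]$. Taking $p=q=0.7$ and
$p=q=0.625$ respectively in Eq.~(\ref{f}) gives $f_2(1)>0.262$ and
$f_2(2)>0.064$. At these two points, whp no selection brings $\sigma$ below
one half and one quarter of the coin-toss value $\sqrt N/2$.

We now show that the minimum can be reached without central control. With
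linear payoffs, agent $i$ earns $-\langle R_i,d\rangle$ on average over
histories. Consider the following rule. At the times of its own unit-rate
Poisson clock, each agent picks one of its $s$ strategies at random. It adopts
that strategy unless doing so would lower its average payoff, allowing for its
own effect on $d$. A switch to $T$ changes this payoff by
$-\langle T-R_i,d-R_i\rangle$, which is $-1/2$ times the change in $|d|^2$. So
a switch is accepted exactly when it does not raise $\sigma$. This role of
$\sigma^2$ as a potential is known \cite{mcz}. What is special to the reduced
space is that the descent cannot be trapped.

\thm{4}{Under this rule, for every allocation and every initial selection,
$\sigma$ reaches $\smin$ in finite time almost surely and stays there.
Moreover, for every $\epsilon>0$ and $c_1<\infty$ there is a time $t$,
independent of $N$ and $m$, such that for a random allocation with $c\le c_1$
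and any initial selection, $\E[\sigma^2(t)-\smin^2]\le\epsilon N$.}

Let $\{R_i\}$ and $\{R_i^*\}$ be selections with $|d^*|<|d|$. Then
$\langle d,d^*-d\rangle<0$, so for some agent the vector $\Delta=R_i^*-R_i$
has $\langle d,\Delta\rangle<0$. If $R_i^*=\bar R_i$, then $|\Delta|^2=4$ and
$\langle d,\Delta\rangle\le-2$. Otherwise $|\Delta|^2=2$ and
$\langle d,\Delta\rangle\le-1$. In both cases $|d+\Delta|\le|d|$. Thus
\emph{some agent can always take an accepted step towards any strictly better
selection}. From every state, at most $N$ accepted switches therefore lead to
an optimum. The state space is finite, so the first assertion follows.

For the second we adapt the argument that a matching far from maximum has many
short augmenting paths \cite{hk}. Let $k_{\cal G}$ be the number of drawn
strategies in the pair $\cal G$, so that $|d_R|\le k_{\cal G}$ for
$R\in{\cal G}$. For $c\le c_1$ we have $\E\sum_{\cal G}k_{\cal G}^3=O(N)$. Fix
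an integer $L$ and put
\[
\rho=\frac{4N}L+4\sum_{k_{\cal G}>L}k_{\cal G}^2,
\qquad\text{so that}\quad\E\rho=O(N/L).
\]
Compare the current selection with an optimal one, and let $H=|d|^2-|d^*|^2$.
Each agent with $R_i\ne R_i^*$ contributes the two unit vectors $R_i^*$ and
$-R_i$ to $d^*-d$. In each coordinate, pair off opposite vectors until those
left have the same sign. This links the agents into disjoint paths and cycles.
Switching a whole cycle leaves $d$ unchanged. Switching a path $\pi$ changes
$d$ by the sum $\Delta_\pi$ of its two unpaired vectors, and
$\langle\Delta_\pi,\Delta_{\pi'}\rangle\ge0$ for any two paths. The gains
$\gamma_\pi=|d|^2-|d+\Delta_\pi|^2$ therefore satisfy
$\sum_\pi\gamma_\pi\ge H$.

We have $\gamma_\pi\le4k(\pi)$, where $k(\pi)$ is the largest $k_{\cal G}$
among the pairs in which agents of $\pi$ hold strategies. At most $k_{\cal G}$
paths meet the pair $\cal G$. So the paths with $k(\pi)>L$, or with more than
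$L^2$ agents, have total gain at most $\rho$. Hence at least $(H-\rho)/(4L)$
of the other paths have positive gain.

For each of these, the observation above gives a sequence of at most $L^2$
accepted switches by its own agents, the last of which lowers $|d|^2$. At most
$sL^3$ agents can affect the coordinates involved. With probability at least
$\beta=e^{-sL^3}s^{-L^2}/(L^2)!$, the only proposals by those agents in the
next unit of time are these switches, in order. The paths are disjoint and
$|d|^2$ never rises, so the expected fall of $H$ in unit time is at least
$\beta(H-\rho)/(4L)$. For integer $t$ it follows that
\[
\E H(t)\le\E\rho+\Big(1-\frac{\beta}{4L}\Big)^t\,\E\sum_{\cal G}k_{\cal G}^2 .
\]
Choosing first $L$ and then $t$ large proves Theorem 4. We do not claim a
bound on the time needed to reach the exact optimum.\done

Simulations of the MG give nearly the same volatility in the reduced and full
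strategy spaces \cite{cz2}. A standard first-moment bound shows that this
agreement does not extend to the optimum. In the full space, define $4\sigma^2$
as the average over histories of $A_\mu^2$, where $A_\mu$ is the sum of the
agents' $\pm1$ actions. For a fixed selection and odd $N$, the $A_\mu$ are
independent and take each odd value with probability at most
$\sqrt{2/(\pi N)}$. Poisson summation gives
$\sum_{a\ \rm odd}e^{-za^2}\le\frac12\sqrt{\pi/z}$, so
$\E e^{-zA_\mu^2}\le(2zN)^{-1/2}$. Markov's inequality with $z=1/(2v)$ then
gives $\Pr(4\sigma^2\le v)\le(ev/N)^{P/2}$. There are $s^N$ selections, so whp
\begin{equation}
4\smin^2\ge\tfrac13Ns^{-2N/P}\qquad\text{(full space)}.
\end{equation}
For $s=2$ and odd $N\sim0.6\,P\ln P$, this eventually exceeds $P^{1/6}$. At
the same parameters, Theorem 3 gives $4\smin^2=1$ in the reduced space.

To summarize, we have determined how far crowd-anticrowd cancellation can go
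in the reduced strategy space, for fixed $s$ and large $m$. At fixed $c$ the
frustration pointed out in Ref.~\cite{hart} is real, and the least value of
Eq.~(\ref{vol}) is asymptotically $Nf_s(c)/4$. In the crowded regime the
frustration comes from agents who have no possible partner, and it ends at the
threshold of Eq.~(\ref{Nc}). No learning rule can go below these values, and a
selfish one reaches them.

\end{document}
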